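# LTLf Synthesis for Golog Programs over Acyclic C² Action Theories: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmann and Claßen showed that one can decide whether a Golog program with uncontrollable actions has a terminating policy for an LTLf goal, and compute such a policy if there is one. Their result assumes ground actions, an acyclic action theory, and the two-variable counting logic C² as base logic. We give a shorter proof of the full result. The main observation is that once fluents are weighted by their depth in the dependency graph, regression with fixed context conditions never increases quantifier rank. Consequently, there is a finite set of sentences whose truth values before an action determine their truth values after it. Synthesis then becomes a finite Büchi game. Apart from basic first-order logic, the proof relies only on the decidability of C².

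## 1 Introduction

A robot that executes a program is rarely the only one to act. While it clears a table, a guest may put down further dishes, and it must cope with any number of such interruptions. The language Golog (Levesque et al. 1997) describes such tasks by nondeterministic programs over a first-order action theory, so the objects need not be listed in advance and the initial state need not be fully specified.

Hofmann and Claßen (2025) divide the actions of a program between agent and environment, and ask for a terminating policy that meets a goal in Linear Temporal Logic on finite traces (LTLf). Their main result is that this problem can be solved effectively if all actions are ground, the base logic is C², and the action theory is acyclic.

The difficulty is that an action may change infinitely many facts, and a program may loop. Their proof therefore summarizes a history by its accumulated effects. This requires a level-by-level construction of all relevant effects, an operator for composing sets of effects, and types made of pairs of a sentence and a set of effects. The correctness of this apparatus is imported from Zarrieß and Claßen (2016). The goal is then tracked with two normal forms, and the resulting game is solved by trying out subsets of its accepting states.

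We show that effects need not be accumulated at all. Regression replaces a fluent by a Boolean combination of that fluent and some formulas about fluents of smaller depth. If each level of depth is counted as sufficiently many quantifiers, this replacement does not increase quantifier rank. There are only finitely many inequivalent sentences of bounded rank, so closing the sentences of the input under regression gives a finite set. Its truth assignments serve as states. What remains is a product with an automaton and a fixpoint computation, both of which we verify directly.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 develops the construction and states the result (Theorem 10). Section 5 gives two examples, and Section 6 concludes. All proofs are given in full in Appendix A.

## 2 Related Work

The problem and the theorem are due to Hofmann and Claßen (2025). Acyclic theories, the separation of effect descriptors from context conditions, and the first finite abstraction for these theories are due to Zarrieß and Claßen (2016). We use the definitions of both papers, but none of their lemmas.

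Regression goes back to Reiter (2001). Proving termination by showing that only finitely many inequivalent formulas arise is a familiar method. Claßen et al. (2014) use it for context-free and local-effect theories, and Müller and Seidl (2020) use stratification to make fixpoint iteration terminate for universal invariants of guarded first-order transition systems. That bounded quantifier rank leaves finitely many formulas is textbook material (Libkin 2004). Our contribution is the weighted rank that makes this fact applicable to acyclic theories. We have not seen it in earlier work on Golog.

The remaining ingredients are standard, and we include their short proofs. Our subprograms are partial derivatives in the style of Antimirov (1996), and play the role of the characteristic graphs of Claßen and Lakemeyer (2008). Solving LTLf synthesis with deterministic automata follows De Giacomo and Vardi (2015). Our fixpoint computation adapts the classical one for Büchi games (Thomas 1995).

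More recent work on Golog synthesis treats other settings. De Giacomo, Lespérance, and Mancanelli (2026) give a sound but incomplete procedure for general first-order theories, and De Giacomo et al. (2026) study propositional theories.

## 3 Preliminaries

We recall the setting of Hofmann and Claßen (2025) in slightly more compact notation.

### 3.1 The Logic ES

In the logic ES, objects are given by a countably infinite set $\mathcal N$ of *standard names*. A *ground action* is a term $A(\vec n)$ whose arguments are names. A *trace* $z$ is a finite sequence of ground actions, and $z[..i]$ is its prefix of length $i$. *Fluents* are predicates with at most two object arguments. A *world* $w$ assigns a truth value to every ground atom $F(\vec n)$ after every trace.

The relation $w,z\models\phi$ is defined as in first-order logic, with quantifiers ranging over standard names and equality read as identity. In addition, $[\alpha]\phi$ holds at $z$ if $\phi$ holds at $z\cdot\alpha$, and $\Box\phi$ holds at $z$ if $\phi$ holds at $z$ and all its extensions. We write $w\models\phi$ for $w,\langle\rangle\models\phi$.

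A *fluent formula* is one without modalities. A *C²-fluent formula* is built from $\top$, fluent atoms and equalities between object terms by means of $\neg$, $\wedge$ and the quantifiers $\exists^{\ge m}$, using only the variables $x$ and $y$. The other connectives and $\exists,\forall,\exists^{\le m}$ are abbreviations. A sentence is *satisfiable* if it holds in some world. Two formulas are *equivalent* if they agree for all $w$, $z$ and all values of their free variables.

We rely on the following theorem of Grädel, Otto, and Rosen (1997): *it is decidable whether a two-variable sentence with counting quantifiers, equality, and unary and binary predicates has a model.* A routine encoding carries it over to standard names.

**Lemma 1.** *Satisfiability and equivalence of C²-fluent sentences are decidable.*

### 3.2 Basic Action Theories

**Definition 1 (Basic Action Theory).** A *basic action theory* (BAT) $\mathcal D$ over finitely many fluents consists of a finite set $\mathcal D_0$ of C²-fluent sentences and, for each fluent $F$, one universally closed *successor state axiom*
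$$\Box\,\big([a]F(\vec x)\equiv\gamma_F^+\vee(F(\vec x)\wedge\neg\gamma_F^-)\big).$$
Both $\gamma_F^+$ and $\gamma_F^-$ are disjunctions of formulas $\exists\vec u.(a=A(\vec v)\wedge\varepsilon\wedge\kappa)$ with free variables among $\vec x$ and $a$, where:

- $\vec v$ includes $\vec u$, and $\varepsilon$ and $\kappa$ are fluent formulas without action terms;
- at most two variables of the *effect descriptor* $\varepsilon$ are bound in $\varepsilon$ or missing from $\vec v$;
- the *context condition* $\kappa$ has its free variables in $\vec v$ and has at most two bound variables.

The *dependency graph* has an edge from $F$ to $G$ if $G$ occurs in an effect descriptor of $F$. The BAT is *acyclic* if this graph is. In that case, the *fluent depth* $\operatorname{fd}(F)$ is the length of a longest path starting in $F$. Context conditions contribute no edges and may mention any fluent.

### 3.3 Golog Programs

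Program expressions are given by
$$\delta::=\alpha\ \mid\ \phi?\ \mid\ (\delta;\delta)\ \mid\ (\delta|\delta)\ \mid\ (\delta\|\delta)\ \mid\ \delta^*,$$
where $\alpha$ is a ground action and $\phi$ is a C²-fluent sentence. We put $\mathit{nil}=\top?$. A *Golog program* is a pair $\mathcal G=(\mathcal D,\delta)$, and $\mathcal A$ denotes the finite set of actions occurring in $\delta$. Programs and goals use only the fluents of $\mathcal D$.

A program consults the world only through its tests, so we state its semantics relative to a set $\tau$ of true sentences.

**Definition 2 (Transition Semantics).** A test $\phi?$ is *$\tau$-final* if $\phi\in\tau$. The expressions $\delta_1;\delta_2$ and $\delta_1\|\delta_2$ are $\tau$-final if both parts are, and $\delta_1|\delta_2$ is $\tau$-final if at least one part is. An iteration is always $\tau$-final, and an action never is. The relations $\xrightarrow{\alpha}_\tau$ are the least ones such that:

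1. $\alpha\xrightarrow{\alpha}_\tau\mathit{nil}$.
2. If $\delta_1\xrightarrow{\alpha}_\tau\rho$, then $\delta_1;\delta_2\xrightarrow{\alpha}_\tau\rho;\delta_2$, $\ \delta_1|\delta_2\xrightarrow{\alpha}_\tau\rho$, $\ \delta_1\|\delta_2\xrightarrow{\alpha}_\tau\rho\|\delta_2$, and $\delta_1^*\xrightarrow{\alpha}_\tau\rho;\delta_1^*$.
3. If $\delta_2\xrightarrow{\alpha}_\tau\rho$, then $\delta_1|\delta_2\xrightarrow{\alpha}_\tau\rho$ and $\delta_1\|\delta_2\xrightarrow{\alpha}_\tau\delta_1\|\rho$. If in addition $\delta_1$ is $\tau$-final, then $\delta_1;\delta_2\xrightarrow{\alpha}_\tau\rho$.

Let $\tau$ be the set of C²-fluent sentences true at $w,z$. The configuration $\langle z,\rho\rangle$ is *final in $w$* if $\rho$ is $\tau$-final, and $\langle z,\rho\rangle\xrightarrow{w}\langle z\cdot\alpha,\rho'\rangle$ means $\rho\xrightarrow{\alpha}_\tau\rho'$.

Hofmann and Claßen also assume that programs are *situation-determined*, meaning that the world and the trace determine the remaining program. We do not need this assumption.

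### 3.4 LTLf

Temporal formulas are given by $\Phi::=\phi\mid\neg\Phi\mid\Phi\wedge\Phi\mid\mathcal X\Phi\mid\Phi\,\mathcal U\,\Phi$, where the atoms $\phi$ are C²-fluent sentences. At position $i$ of a sequence $\tau_0\dots\tau_n$ of sets of sentences, the connectives have their usual meaning, and:

- $\phi$ holds if $\phi\in\tau_i$;
- $\mathcal X\Psi$ holds if $i<n$ and $\Psi$ holds at $i+1$;
- $\Psi_1\,\mathcal U\,\Psi_2$ holds if, for some $k$ with $i\le k\le n$, $\Psi_2$ holds at $k$ and $\Psi_1$ holds at $i,\dots,k-1$.

A trace $z$ of length $n$ *satisfies $\Phi$ in $w$* if $\Phi$ holds at position $0$ when each $\tau_i$ is the set of sentences true at $w,z[..i]$.

**Lemma 2.** *Given $\Phi$ and a finite set $\Gamma$ of sentences containing its atoms, one can compute a deterministic finite automaton over the alphabet $2^\Gamma$ that accepts a nonempty word iff $\Phi$ holds at its position $0$.*

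## 4 Approach

Fix a Golog program $\mathcal G=(\mathcal D,\delta)$ with an acyclic BAT, a temporal formula $\Phi$, and a partition of $\mathcal A$ into controllable actions $\mathcal A_C$ and environment actions $\mathcal A_E$.

At each step the agent offers a set of actions, and the environment picks one of them. The environment may instead stop, provided the program is final and no controllable action is on offer. We phrase these rules for an arbitrary graph, so that they cover both the program and its finite abstraction.

**Definition 3 (Arena, Strategy).** An *arena* is a possibly infinite directed graph with edges labeled by $\mathcal A$ and with designated *initial*, *final* and *accepting* states. For $U\subseteq\mathcal A$, let $\operatorname{Succ}(s,U)$ be the set of states reached from $s$ by an edge with label in $U$. An action is *enabled* at $s$ if it labels an edge leaving $s$. The set $U$

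- is *valid* at $s$ if it contains only enabled actions, contains all enabled environment actions, and is nonempty unless $s$ is final;
- *yields* at $s$ if $s$ is final and $U\subseteq\mathcal A_E$.

A *strategy* is a partial map $\pi$ that assigns valid sets to states, is defined on all initial states, and is defined on $\operatorname{Succ}(s,\pi(s))$ whenever it is defined on $s$. A *$\pi$-path* starts in an initial state and satisfies $s_{i+1}\in\operatorname{Succ}(s_i,\pi(s_i))$ throughout. The strategy is

- *terminating* if on every infinite $\pi$-path, $\pi(s_i)$ yields at $s_i$ for infinitely many $i$;
- *winning* if every state $s$ on a $\pi$-path at which $\pi(s)$ yields is accepting.

**Definition 4 (Synthesis Problem).** The *execution arena* $\mathbb E$ has the initial states $(w,\langle\rangle,\delta)$ with $w\models\mathcal D$, and consists of the triples reachable from them. It has an $\alpha$-edge from $(w,z,\rho)$ to $(w,z\cdot\alpha,\rho')$ if $\langle z,\rho\rangle\xrightarrow{w}\langle z\cdot\alpha,\rho'\rangle$. A state $(w,z,\rho)$ is final if $\langle z,\rho\rangle$ is final in $w$, and accepting if $z$ satisfies $\Phi$ in $w$.

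A *policy* is a strategy in $\mathbb E$, and it *satisfies $\Phi$* if it is winning. The *synthesis problem* asks for a terminating policy that satisfies $\Phi$.

This is the problem given by Definitions 6 and 7 of Hofmann and Claßen (2025). Their five conditions on a policy are our three conditions on valid sets and our two conditions on the domain. We have only left out unreachable triples, on which the values of a policy are irrelevant.

We now replace the components of a state $(w,z,\rho)$ by finite data, beginning with $\rho$.

### 4.1 Subprograms

**Lemma 3.** *One can compute a finite set $\operatorname{sub}(\delta)$ of program expressions that contains $\delta$ and is closed under all relations $\xrightarrow{\alpha}_\tau$. Apart from $\mathit{nil}$, its members contain only actions and tests of $\delta$.*

### 4.2 Types

We first instantiate the successor state axioms, taking $\vec x$ to be an initial segment of $(x,y)$. Let $\alpha\in\mathcal A$. A disjunct $\exists\vec u.(a=A(\vec v)\wedge\varepsilon\wedge\kappa)$ is false for $a=\alpha$ unless $A(\vec v)\theta=\alpha$ for some substitution $\theta$ of names for the variables in $\vec v$. Such a $\theta$ is unique, and the disjunct is then equivalent to
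$$\Big(\varepsilon\theta\wedge\bigwedge_{x_i\text{ in }\vec x\text{ and in }\vec v}x_i=x_i\theta\Big)\wedge\kappa\theta .$$
By Definition 1, $\kappa\theta$ is a sentence, the free variables of $\varepsilon\theta$ are among $\vec x$, and each of these two formulas has at most two variables. After renaming bound variables, both are C²-fluent formulas.

We thus obtain finite sets $E^\pm_{F,\alpha}$ of pairs $(\varepsilon,\kappa)$ such that, in every world satisfying $\mathcal D$ and after every trace,
$$[\alpha]F(\vec x)\ \equiv\bigvee_{(\varepsilon,\kappa)\in E^+_{F,\alpha}}(\varepsilon\wedge\kappa)\ \vee\ \Big(F(\vec x)\wedge\neg\bigvee_{(\varepsilon,\kappa)\in E^-_{F,\alpha}}(\varepsilon\wedge\kappa)\Big).\tag{1}$$
From now on, effect descriptors and context conditions are those in (1). Each $\kappa$ is a sentence, and each fluent $G$ in $\varepsilon$ has $\operatorname{fd}(G)<\operatorname{fd}(F)$.

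**Definition 5 (Regression).** Let $\alpha\in\mathcal A$ and let $\tau$ be a set of sentences. Let $F_{\alpha,\tau}(\vec x)$ be the right-hand side of (1) with each $\kappa$ replaced by $\top$ if $\kappa\in\tau$, and by $\bot$ otherwise. For a C²-fluent formula $\phi$, the formula $\mathcal R_{\alpha,\tau}[\phi]$ results from replacing every atom $F(\vec t)$ of $\phi$ by $F_{\alpha,\tau}(\vec t)$.

No third variable is needed to avoid capture. To substitute $(t_1,t_2)$ for $(x,y)$ in $\exists^{\ge m}y.\psi(x,y)$, choose $u\in\{x,y\}$ different from $t_1$ and recursively form $\exists^{\ge m}u.\psi(t_1,u)$. Quantifiers on $x$ are treated symmetrically. Hence regression maps C²-fluent sentences to C²-fluent sentences.

**Lemma 4.** *Let $w\models\mathcal D$, and suppose that the context conditions in $\tau$ are exactly those true at $w,z$. Then for every C²-fluent sentence $\phi$ and every $\alpha\in\mathcal A$,*
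$$w,z\cdot\alpha\models\phi\quad\text{iff}\quad w,z\models\mathcal R_{\alpha,\tau}[\phi].$$

Regression may introduce quantifiers, but only around fluents of smaller depth. The following measure charges each fluent in advance for the quantifiers it can produce.

**Definition 6 (Rank).** Let $r$ bound the nesting depth of quantifiers in all effect descriptors. The *rank* of a C²-fluent formula is defined by
$$\begin{aligned}
\operatorname{rk}(F(\vec t))&=r\cdot(\operatorname{fd}(F)+1), &\operatorname{rk}(t=t')&=\operatorname{rk}(\top)=0,\\
\operatorname{rk}(\neg\phi)&=\operatorname{rk}(\phi), &\operatorname{rk}(\phi\wedge\psi)&=\max(\operatorname{rk}(\phi),\operatorname{rk}(\psi)),\\
\operatorname{rk}(\exists^{\ge m}u.\phi)&=\operatorname{rk}(\phi)+1.
\end{aligned}$$

The next lemma is the core of the proof, and the only step that depends on acyclicity.

**Lemma 5.** *For all $\alpha$, $\tau$ and $\phi$, we have $\operatorname{rk}(\mathcal R_{\alpha,\tau}[\phi])\le\operatorname{rk}(\phi)$.*

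Let $\Gamma_0$ consist of $\top$, the sentences tested in $\delta$, the context conditions, and the atoms of $\Phi$. By the rank bound, repeated regression of these sentences eventually produces nothing new.

**Lemma 6.** *One can compute a finite set $\Gamma\supseteq\Gamma_0$ of C²-fluent sentences such that every $\mathcal R_{\alpha,\tau}[\phi]$ with $\phi\in\Gamma$ is equivalent to a member of $\Gamma$.*

**Definition 7 (Type).** Let $\operatorname{type}(w,z)=\{\phi\in\Gamma\mid w,z\models\phi\}$. For $\tau\subseteq\Gamma$ and $\alpha\in\mathcal A$, let
$$\tau^\alpha=\{\phi\in\Gamma\mid\mathcal R_{\alpha,\tau}[\phi]\text{ is equivalent to a member of }\tau\}.$$

A type describes only the current situation and keeps no record of past effects. Nevertheless, it determines its successors.

**Theorem 7.** *If $w\models\mathcal D$, then $\operatorname{type}(w,z\cdot\alpha)=\operatorname{type}(w,z)^\alpha$ for all traces $z$ and all $\alpha\in\mathcal A$. The map $(\tau,\alpha)\mapsto\tau^\alpha$ and the set $T_0=\{\operatorname{type}(w,\langle\rangle)\mid w\models\mathcal D\}$ are computable.*

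### 4.3 Game Arena

Take the automaton of Lemma 2 for $\Phi$ and $\Gamma$. Let $Q$ be its set of states and $q_0$ its initial state, and write $q\cdot\tau$ for its transition function.

**Definition 8 (Finite Arena).** The arena $\mathbb A$ has the set of states $S=2^\Gamma\times\operatorname{sub}(\delta)\times Q$.

- Its initial states form the set $S_0=\{(\tau,\delta,q_0\cdot\tau)\mid\tau\in T_0\}$.
- It has an $\alpha$-edge from $(\tau,\rho,q)$ to $(\tau^\alpha,\rho',q\cdot\tau^\alpha)$ if $\rho\xrightarrow{\alpha}_\tau\rho'$.
- A state $(\tau,\rho,q)$ is final if $\rho$ is $\tau$-final, and accepting if $q$ is accepting.

A map $h$ from the states of an arena $\mathbb B$ to $S$ is an *abstraction* if

- **(A1)** it maps the initial states of $\mathbb B$ onto $S_0$;
- **(A2)** a state $c$ is final iff $h(c)$ is final, and accepting iff $h(c)$ is accepting;
- **(A3)** $h(\operatorname{Succ}(c,U))=\operatorname{Succ}(h(c),U)$ for all states $c$ and all $U\subseteq\mathcal A$.

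**Theorem 8.** *The arena $\mathbb A$ is finite and computable. The following map is an abstraction from $\mathbb E$ to $\mathbb A$:*
$$h(w,z,\rho)=(\tau_n,\ \rho,\ q_0\cdot\tau_0\cdots\tau_n),\qquad\text{where } n=|z| \text{ and } \tau_i=\operatorname{type}(w,z[..i]).$$

By (A1) and (A3), the image of $h$ is exactly the reachable part of $\mathbb A$. Together with (A2), this already decides verification: all complete executions of $\mathcal G$ satisfy $\Phi$ iff $\mathbb A$ has no reachable state that is final but not accepting.

### 4.4 Synthesis

Call $U$ *safe* at $s$ if it is valid at $s$ and, in case it yields at $s$, the state $s$ is accepting. A strategy is winning exactly if it offers safe sets along all its paths. Termination asks in addition that it yield infinitely often, which is a Büchi condition.

**Algorithm 1** (Solving the game on $\mathbb A$).

```
X ← S
repeat
    Y ← X;  X ← ∅;  σ ← the empty map
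    while there are s ∈ Y \ X and U safe at s such that
            Succ(s,U) ⊆ X,  or  (U yields at s and Succ(s,U) ⊆ Y)
        add s to X;  σ(s) ← U
until X = Y
if S₀ ⊆ X then return σ else fail
```

Here $Y$ holds the remaining candidate states. Each round keeps those from which the agent can safely force a state where it yields, without the play leaving $Y$.

**Proposition 9.** *Algorithm 1 halts. For every abstraction $h$ from an arena $\mathbb B$ to $\mathbb A$:*

1. *If the algorithm returns $\sigma$, then $\sigma\circ h$ is a terminating and winning strategy in $\mathbb B$.*
2. *If $\mathbb B$ has a terminating and winning strategy, then the algorithm does not fail.*

Applying this both to $\mathbb E$ and to $\mathbb A$ itself gives the result of Hofmann and Claßen.

**Theorem 10.** *Let $\mathcal G=(\mathcal D,\delta)$ be a Golog program with ground actions, C² tests, and an acyclic BAT as in Definition 1. Let its actions be partitioned into controllable and environment actions, and let $\Phi$ be an LTLf formula over C²-fluent sentences. The following are equivalent:*

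- *(a) $\mathcal G$ has a terminating policy that satisfies $\Phi$.*
- *(b) The finite arena $\mathbb A$ has a terminating and winning strategy.*
- *(c) Algorithm 1 returns a map $\sigma$.*

*In that case, $\sigma$ is such a strategy and $\sigma\circ h$ is such a policy, with $h$ as in Theorem 8. Hence it is decidable whether the synthesis problem has a solution, and a finite representation of a solution can be computed whenever one exists.*

As in the original formulation, a policy may depend on the world. To run $\sigma\circ h$, one needs the initial truth values of the finitely many sentences in $\Gamma$. After that, one follows the transitions of the program in $\mathbb A$.

## 5 Examples

### 5.1 A Box with Fragile Contents

Consider a fragment of the warehouse domain of Hofmann and Claßen, with a single box. There are two actions, and their only effects are
$$\begin{aligned}
[\mathit{addWrap}]\,\mathit{In}(x)&\equiv\mathit{Wrap}(x)\vee\mathit{In}(x),\\
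[\mathit{drop}]\,\mathit{Broken}(x)&\equiv(\mathit{In}(x)\wedge\mathit{Fragile}(x)\wedge\kappa)\vee\mathit{Broken}(x).
\end{aligned}$$
The context condition is $\kappa=\neg\exists x.(\mathit{In}(x)\wedge\mathit{Wrap}(x))$. Suppose that the tests and the goal mention only $\exists x.\mathit{Broken}(x)$. Up to equivalence, regression adds three sentences to $\Gamma_0$:
$$\begin{gathered}
\neg\exists x.\mathit{Wrap}(x),\qquad
\exists x.\big(\mathit{Broken}(x)\vee(\mathit{In}(x)\wedge\mathit{Fragile}(x))\big),\\
\exists x.\big(\mathit{Broken}(x)\vee((\mathit{Wrap}(x)\vee\mathit{In}(x))\wedge\mathit{Fragile}(x))\big).
\end{gathered}$$
So $\Gamma$ has six members, however many objects the box contains.

### 5.2 A Final State That Is Not Accepting

Let $\delta=\mathit{nil}\,|\,e\,|\,(d;\bot?)$ with $e\in\mathcal A_E$ and $d\in\mathcal A_C$, and let $\Phi=\mathcal X\top$. There is no solution. Offering $\{e\}$ lets the environment stop at the empty trace, which violates $\Phi$. Offering $\{e,d\}$ lets it enter a dead end that is not final.

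This is why we test safety on the set that is actually offered. The pseudocode of Hofmann and Claßen, as printed, skips a final non-accepting state only if it has no controllable successor, and so it would return $\{e\}$ here. Their decidability result is unaffected, as Theorem 10 shows.

## 6 Conclusion

We have reproved that LTLf synthesis is effectively solvable for Golog programs with ground actions over acyclic C² action theories. The finite abstraction follows from one inequality, namely that regression with fixed context conditions does not increase a weighted quantifier rank. We claim no improvement in running time and have not implemented the construction. It would be interesting to compare the size of $\Gamma$ on benchmark domains with that of the effect-based abstraction.

## Appendix A: Proofs

**Proof of Lemma 1.** Given a sentence $\phi$, replace each nullary fluent $F$ by $\exists x.F'(x)$ for a new unary predicate $F'$. For each name $n$ in $\phi$, take a new unary predicate $P_n$, and add axioms saying that the $P_n$ are pairwise disjoint singletons. An atom $\beta(n)$ that mentions a name omits some variable $u\in\{x,y\}$. Replace it by $\exists u.(P_n(u)\wedge\beta(u))$, and repeat until no names remain. Finally, for a new binary predicate $J$, add
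$$\forall x\exists y.J(x,y)\ \wedge\ \forall y\exists^{\le1}x.J(x,y)\ \wedge\ \exists y\forall x.\neg J(x,y).$$
This sentence can be satisfied on a domain iff the domain is infinite.

A world satisfying $\phi$ gives a model of the result with domain $\mathcal N$. Conversely, if the result has a model, then by the Löwenheim–Skolem theorem it has a countably infinite one. Identifying its domain with $\mathcal N$ so that $P_n=\{n\}$ gives the initial state of a world satisfying $\phi$. So the theorem of Grädel, Otto, and Rosen decides satisfiability. Sentences $\phi$ and $\psi$ are equivalent iff $\neg(\phi\equiv\psi)$ is unsatisfiable. ∎

**Proof of Lemma 2.** Let $C$ be the set of temporal subformulas of $\Phi$, including its atoms. For $\tau\subseteq\Gamma$ and $v\subseteq C$, define $v'=f_\tau(v)\subseteq C$ by recursion on subformulas:

- $\phi\in v'$ iff $\phi\in\tau$;
- $\neg\Psi\in v'$ iff $\Psi\notin v'$, and $\Psi_1\wedge\Psi_2\in v'$ iff $\Psi_1,\Psi_2\in v'$;
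- $\mathcal X\Psi\in v'$ iff $\Psi\in v$;
- $\Psi_1\,\mathcal U\,\Psi_2\in v'$ iff $\Psi_2\in v'$, or both $\Psi_1\in v'$ and $\Psi_1\,\mathcal U\,\Psi_2\in v$.

Let $v_i$ be the set of subformulas that hold at position $i$ of $\tau_0\dots\tau_n$, and let $v_{n+1}=\emptyset$. By the semantics, $v_i=f_{\tau_i}(v_{i+1})$ for all $i\le n$.

Take as states all sets $q\subseteq2^C$. Let $q_0=\{v\mid\Phi\in v\}$ and $q\cdot\tau=f_\tau^{-1}(q)$, and let $q$ be accepting iff $\emptyset\in q$. Then $\tau_0\dots\tau_n$ is accepted iff $\Phi\in f_{\tau_0}(\cdots f_{\tau_n}(\emptyset)\cdots)=v_0$. ∎

**Proof of Lemma 3.** Define
$$\begin{aligned}
\operatorname{sub}(\alpha)&=\{\alpha,\mathit{nil}\},\qquad\operatorname{sub}(\phi?)=\{\phi?\},\\
\operatorname{sub}(\delta_1;\delta_2)&=\{\rho;\delta_2\mid\rho\in\operatorname{sub}(\delta_1)\}\cup\operatorname{sub}(\delta_2),\\
\operatorname{sub}(\delta_1|\delta_2)&=\{\delta_1|\delta_2\}\cup\operatorname{sub}(\delta_1)\cup\operatorname{sub}(\delta_2),\\
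\operatorname{sub}(\delta_1\|\delta_2)&=\{\rho_1\|\rho_2\mid\rho_1\in\operatorname{sub}(\delta_1),\ \rho_2\in\operatorname{sub}(\delta_2)\},\\
\operatorname{sub}(\delta_1^*)&=\{\delta_1^*\}\cup\{\rho;\delta_1^*\mid\rho\in\operatorname{sub}(\delta_1)\}.
\end{aligned}$$
By induction, $\operatorname{sub}(\delta)$ is finite, contains $\delta$, and involves no new action or test except $\mathit{nil}$.

Closure also follows by induction. An action leads to $\mathit{nil}$, and a test has no successor. A successor of a choice is a successor of one of its parts, and a step of $\rho_1\|\rho_2$ advances one component. A successor of $\rho;\delta_2$ is either $\rho';\delta_2$ for a successor $\rho'$ of $\rho$, or a successor of $\delta_2$. For iteration, use this with $\delta_2=\delta_1^*$, and note that every successor of $\delta_1^*$ is $\rho';\delta_1^*$ for a successor $\rho'$ of $\delta_1$. ∎

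**Proof of Lemma 4.** We show the claim for all C²-fluent formulas and all values of their free variables, by induction on the formula. For a fluent atom it is (1), because each $\kappa$ has been replaced by its truth value at $w,z$. Equalities and $\top$ do not depend on the trace. Regression commutes with connectives and quantifiers, and quantifiers range over the same set $\mathcal N$ at $z$ and at $z\cdot\alpha$. ∎

**Proof of Lemma 5.** Let $\varepsilon$ be an effect descriptor of $F$. Every fluent $G$ in $\varepsilon$ has $\operatorname{fd}(G)+1\le\operatorname{fd}(F)$, so every atom of $\varepsilon$ has rank at most $r\cdot\operatorname{fd}(F)$. Each atom lies under at most $r$ quantifiers. Therefore
$$\operatorname{rk}(\varepsilon)\le r\cdot\operatorname{fd}(F)+r=\operatorname{rk}(F(\vec x)).$$
The formula $F_{\alpha,\tau}(\vec x)$ is a Boolean combination of $F(\vec x)$, $\top$ and such descriptors. Substituting terms and renaming variables do not change rank. So regression replaces each atom by a formula of no greater rank. The claim follows because the clauses for $\neg$, $\wedge$ and $\exists^{\ge m}$ in Definition 6 are monotone. ∎

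**Proof of Lemma 6.** Let $L_k$ be the set of C²-fluent formulas of rank at most $k$ that use only the fluents, names and thresholds $m$ occurring in $\Gamma_0$ or in the finitely many formulas (1).

Each $L_k$ is finite up to equivalence, by induction on $k$. Indeed, a member of $L_k$ is a Boolean combination of atoms and, if $k>0$, of formulas $\exists^{\ge m}u.\psi$ with $u\in\{x,y\}$ and $\psi\in L_{k-1}$. Up to equivalence there are finitely many of these, and hence finitely many Boolean combinations of them.

Start with $\Gamma=\Gamma_0$. As long as some $\mathcal R_{\alpha,\tau}[\phi]$ with $\phi\in\Gamma$ is equivalent to no member of $\Gamma$, add it to $\Gamma$. The operator $\mathcal R_{\alpha,\tau}$ depends only on $\alpha$ and on the context conditions in $\tau$, so there are finitely many operators, and each step is effective by Lemma 1.

Choose $k$ with $\Gamma_0\subseteq L_k$. By Lemma 5, all added sentences lie in $L_k$. They are pairwise inequivalent, so the process stops. ∎

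**Proof of Theorem 7.** Let $\tau=\operatorname{type}(w,z)$ and $\phi\in\Gamma$. Since $\Gamma$ contains all context conditions, Lemma 4 shows that $\phi\in\operatorname{type}(w,z\cdot\alpha)$ iff $w,z\models\mathcal R_{\alpha,\tau}[\phi]$. By Lemma 6, the regressed sentence is equivalent to a member of $\Gamma$. It is therefore true at $w,z$ iff it is equivalent to a member of $\tau$, that is, iff $\phi\in\tau^\alpha$. The map $(\tau,\alpha)\mapsto\tau^\alpha$ is computable by Lemma 1.

A set $\tau\subseteq\Gamma$ belongs to $T_0$ iff the conjunction of
$$\mathcal D_0\cup\tau\cup\{\neg\phi\mid\phi\in\Gamma\setminus\tau\}$$
is satisfiable. Necessity is clear. For sufficiency, take a world satisfying this conjunction. Keep its values at $\langle\rangle$, and redefine its values at longer traces by the successor state axioms, by recursion on length. This is well defined because each fluent has one axiom, whose right-hand side has no modalities. The new world satisfies $\mathcal D$ and has initial type $\tau$. So $T_0$ is computable by Lemma 1. ∎

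**Proof of Theorem 8.** The arena is finite and computable by Lemmas 2, 3 and 6 and Theorem 7. By Lemma 3, $h$ maps into $S$. Condition (A1) holds by the definition of $T_0$.

Let $c=(w,z,\rho)$ and $h(c)=(\tau,\rho,q)$. The atoms of $\Phi$ belong to $\Gamma$, so by Lemma 2, $c$ is accepting iff $q$ is. The sentences tested in $\rho$ also belong to $\Gamma$. Hence $c$ is final iff $\rho$ is $\tau$-final, which completes (A2).

For the same reason, the $\alpha$-successors of $c$ are exactly the triples $(w,z\cdot\alpha,\rho')$ with $\rho\xrightarrow{\alpha}_\tau\rho'$. By Theorem 7, their images are the triples $(\tau^\alpha,\rho',q\cdot\tau^\alpha)$ for the same $\rho'$. These are exactly the $\alpha$-successors of $h(c)$, which gives (A3). ∎

**Proof of Proposition 9.** The inner loop enlarges $X$ within the finite set $Y$, and every round except the last ends with $X\subsetneq Y$. So the algorithm halts.

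By (A3), the same actions are enabled at $c$ and at $h(c)$. With (A2), it follows that a set is valid, yields, or is safe at $c$ iff the same holds at $h(c)$.

*Part 1.* At the end, $\sigma$ is defined exactly on $X=Y\supseteq S_0$. For each $s\in X$, the set $\sigma(s)$ is safe at $s$ and $\operatorname{Succ}(s,\sigma(s))\subseteq X$. By (A1) and (A3), $\pi=\sigma\circ h$ is therefore a strategy. It is winning because it offers only safe sets.

Consider a step from $c$ to $c'$ on a $\pi$-path. If $\pi(c)$ does not yield at $c$, then in the last round $h(c')$ was added to $X$ before $h(c)$. So there cannot be $|S|$ such steps in a row, and $\pi$ is terminating.

*Part 2.* Let $\pi$ be a terminating and winning strategy in $\mathbb B$, and let $Z$ be the set of all $h(c)$ such that $c$ lies on a $\pi$-path. By (A1), $S_0\subseteq Z$. The first round has $Z\subseteq Y=S$. It thus suffices to show that a round with $Z\subseteq Y$ ends with $Z\subseteq X$.

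Suppose instead that at the end of such a round, some $c$ on a $\pi$-path has $h(c)\in Y\setminus X$. Since $\pi$ is winning, $U=\pi(c)$ is safe at $h(c)$. By (A3), $\operatorname{Succ}(h(c),U)\subseteq Z\subseteq Y$. The inner loop has stopped, so $U$ does not yield at $h(c)$, and $\operatorname{Succ}(h(c),U)\not\subseteq X$. By (A3) again, some $c'\in\operatorname{Succ}(c,U)$ has $h(c')\in Y\setminus X$.

The same argument applies to $c'$. Repeating it gives an infinite $\pi$-path on which $\pi$ never yields from $c$ onwards. This contradicts the assumption that $\pi$ is terminating. ∎

**Proof of Theorem 10.** Apply Proposition 9 to the abstraction from $\mathbb E$ to $\mathbb A$ of Theorem 8. It shows that (a) and (c) are equivalent and that $\sigma\circ h$ is the required policy. Applied to the identity map on $\mathbb A$, it shows that (b) and (c) are equivalent and that $\sigma$ is the required strategy. Since $\mathbb A$ is computable from the input and Algorithm 1 halts, the whole procedure is effective. ∎
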